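\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage{cite}

\newcommand{\absent}{\mathbb{U}^{\mathrm{abs}}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\enc}{\mathsf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Short Optimal-Rate Proofs for\\ Pliable Index Coding using Agreement Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Vellambi, and Kliewer proved that a pliable-index-coding problem with $m$ messages and perfectly $L$-nested absent receivers, where each receiver wants one new message, has optimal broadcast rate $m-L$. We give a short, self-contained proof for all (linear and non-linear) codes over every finite field. It rests on one observation: if two distinct message vectors share a codeword, then the positions where they agree form an absent receiver. The converse follows by a single pigeonhole step, without decoding chains, acyclic subgraphs, entropy, or induction. The equality case of that step shows that the receiver set is critical. The observation also yields their nested-chain bound and their three other optimal-rate theorems.
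\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef11}, a sender broadcasts a function of $m$ messages to receivers that already hold some of them, and each receiver must recover a prescribed message. In \emph{pliable} index coding, due to Brahma and Fragouli~\cite{brahma15}, any new message will do. This freedom makes converses harder, because they must cover every way in which the receivers could be served. Liu and Tuninetti~\cite{liu20} obtained tight converses for several symmetric problems using \emph{decoding chains}, in which a receiver repeatedly uses what it has decoded to imitate another receiver.

Ong, Vellambi, and Kliewer~\cite{ong19} solved asymmetric problems by examining the receivers that are \emph{absent}. Their main theorem~\cite[Thm.~4]{ong19} concerns \emph{perfectly $L$-nested} absent receivers. Here the messages are split into a core and $L$ non-empty blocks, and a receiver is absent exactly when it consists of the core and fewer than $L$ whole blocks. The theorem states that the optimal broadcast rate is then $m-L$.

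Their converse fixes the message decoded by each receiver, and runs an algorithm that builds a decoding chain with skipped messages. The chain is used to prune a bipartite graph to an acyclic one, to which a bound of Neely, Tehrani, and Zhang~\cite{neely13} applies. Finally, the number of skipped messages is bounded by the length $L_{\max}$ of the longest nested chain of absent receivers, which gives the lower bound $m-L_{\max}$. A further case analysis of the algorithm shows that adding any receiver to the perfectly nested problem raises its rate.

Together with Sadeghi, the same authors later strengthened the algorithm~\cite{ong20,ong25}, again passing through acyclic subgraphs. Sowjanya and Krishnan~\cite{sowjanya25} gave another proof of the bound $m-L_{\max}$, and hence of the converse above, using a parameter called the nesting number. Their nesting-number bound is itself deduced from the skipped-message bound of~\cite{ong19}.

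This paper proves the theorem without building a chain. We observe that \emph{two distinct message vectors with the same codeword agree precisely on an absent receiver}. Now take one message from each of the $L$ blocks. No absent receiver holds all of them, so these $L$ messages and a codeword of length $\ell$ determine all $m$ messages. Hence $\ell+L\geq m$, and this is the entire converse.

The formal proof consists of Lemmas~\ref{lem:agree} and~\ref{lem:pigeon} and the code in Lemma~\ref{lem:code}, which are combined in Theorem~\ref{thm:main}. The remaining lemmas serve only to recover criticality, the bound $m-L_{\max}$, and the other theorems of~\cite{ong19}. No proof below relies on a cited result.

The ingredients have precedents. Comparing message vectors that a receiver cannot distinguish is the idea behind confusion graphs~\cite{baryossef11,alon08}. Agreement sets are standard in the theory of database dependencies~\cite{beeri84}, and the pigeonhole step is that of the Singleton bound~\cite{singleton64}. Ong and Vellambi~\cite{ong22} bounded rates by counting the message vectors that share a codeword, and skipped messages are interpreted in~\cite{ong25} as messages supplied alongside the codeword. What we add is the identification of agreement sets with absent receivers, and the short proofs that result.

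\subsection{Problem Formulation}

We work in the model of~\cite{ong19}. Write $[1:m]:=\{1,\dotsc,m\}$. The sender holds a message vector $x=(x_1,\dotsc,x_m)\in\Fq^m$, and $x_H:=(x_i:i\in H)$. For $H\subsetneq[1:m]$, \emph{receiver $H$} is the receiver that knows $x_H$. A problem $\mathcal{P}_{m,\mathbb{U}}$ is given by a family $\mathbb{U}$ of proper subsets of $[1:m]$, called the \emph{present} receivers. The other proper subsets of $[1:m]$ are the \emph{absent} receivers, and they form the family $\absent$.

A \emph{code of length $\ell$} for $\mathcal{P}_{m,\mathbb{U}}$ comprises
\begin{itemize}
\item an encoder $\enc:\Fq^m\to\Fq^\ell$; and
\item for each $H\in\mathbb{U}$, a decoder $\mathsf{D}_H$ and an index $i\in[1:m]\setminus H$ such that $\mathsf{D}_H(\enc(x),x_H)=x_i$ for all $x\in\Fq^m$.
\end{itemize}
None of these maps need be linear. The \emph{optimal broadcast rate} $\beta_q(\mathcal{P}_{m,\mathbb{U}})$ is the least integer $\ell\geq0$ for which a code exists; it is zero only when $\mathbb{U}$ is empty. Every result below holds for each field size $q$, and so also for $\beta:=\inf_q\beta_q$.

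\section{Lower Bounds}

\subsection{Agreement sets and absent receivers}

The \emph{agreement set} of a set $F\subseteq\Fq^m$ of message vectors is
\begin{equation}
A(F):=\{i\in[1:m]: x_i=y_i \text{ for all } x,y\in F\}.
\end{equation}
The main theorem needs only the case $|F|=2$ of the following lemma.

\begin{lemma}\label{lem:agree}
Consider any code for $\mathcal{P}_{m,\mathbb{U}}$. If $|F|\geq2$ and $\enc$ is constant on $F$, then $A(F)\in\absent$.
\end{lemma}

\begin{IEEEproof}
Let $H=A(F)$. As $|F|\geq2$, we have $H\neq[1:m]$. If receiver $H$ were present, its input $(\enc(x),x_H)$ would be the same for all $x\in F$, and so would its output $x_i$. Then $i\in A(F)=H$, whereas the decoded index must lie outside $H$.
\end{IEEEproof}

\subsection{A lower bound based on one pigeonhole step}

\begin{lemma}[Lower bound]\label{lem:pigeon}
Suppose that no absent receiver contains the set $T\subseteq[1:m]$. Then, for any code of length $\ell$ for $\mathcal{P}_{m,\mathbb{U}}$, the map
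\begin{equation}\label{eq:map}
\Fq^m\to\Fq^\ell\times\Fq^{|T|},\qquad x\mapsto(\enc(x),x_T)
\end{equation}
is injective. In particular, $\ell\geq m-|T|$.
\end{lemma}

\begin{IEEEproof}
If $x\neq y$ had the same image, then by Lemma~\ref{lem:agree}, $A(\{x,y\})$ would be an absent receiver containing $T$. So the map is injective, and $q^m\leq q^{\ell+|T|}$.
\end{IEEEproof}

\begin{remark}
The inequality in Lemma~\ref{lem:pigeon} can also be obtained from the algorithm of~\cite{ong19} by skipping only messages in $T$. The gain here is in the proof, not in the strength of the bound.
\end{remark}

\subsection{A lower bound based on repeated pigeonhole steps}

We next recover the nested-chain bound~\cite[Lem.~7]{ong19}, although the main theorem no longer needs it. A \emph{nested chain of length $k$} is a sequence $H_1\subsetneq\dotsb\subsetneq H_k$ of absent receivers. Let $L_{\max}$ be the greatest such length, with $L_{\max}=0$ if $\absent=\emptyset$.

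\begin{lemma}[Lower bound]\label{lem:chain}
If $\mathcal{P}_{m,\mathbb{U}}$ has a code of length at most $m-k$, where $k\geq1$, then there is a nested chain of length $k$. If $k\geq2$, there are at least two. In particular, $\beta_q(\mathcal{P}_{m,\mathbb{U}})\geq m-L_{\max}$.
\end{lemma}

\begin{IEEEproof}
Some codeword is shared by a set $F_1$ of at least $q^k$ message vectors. Given $F_j$ with $j<k$ and $|F_j|\geq q^{k-j+1}$, take any $a\notin A(F_j)$, split $F_j$ by the value of $x_a$, and let $F_{j+1}$ be a largest part. Then $|F_{j+1}|\geq q^{k-j}$ and $A(F_{j+1})\supseteq A(F_j)\cup\{a\}$. Each of $F_1,\dotsc,F_k$ has at least $q\geq2$ elements, so Lemma~\ref{lem:agree} shows that $A(F_1)\subsetneq\dotsb\subsetneq A(F_k)$ is a nested chain.

If $k\geq2$, redo the last split with an index $b\notin A(F_k)$. This gives a second chain, since its last member contains $b$.
\end{IEEEproof}

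\section{Criticality and the Equality Case}

A code remains valid when a receiver is removed, so adding a receiver cannot lower the optimal broadcast rate. The following notion is from~\cite{ong19}.

\begin{definition}
The receiver set $\mathbb{U}$ is \emph{critical} if $\beta_q(\mathcal{P}_{m,\mathbb{U}\cup\{H\}})>\beta_q(\mathcal{P}_{m,\mathbb{U}})$ for every $H\in\absent$.
\end{definition}

We will obtain criticality from the fact that a code meeting the bound of Lemma~\ref{lem:pigeon} forces many receivers to be absent.

\begin{lemma}\label{lem:equality}
Suppose that no absent receiver contains $T$, and that $\mathcal{P}_{m,\mathbb{U}}$ has a code of length $m-|T|$. Then, for every $R\subsetneq T$, some absent receiver $H$ satisfies $H\cap T=R$.
\end{lemma}

\begin{IEEEproof}
The injection~\eqref{eq:map} is now between two sets of size $q^m$, so it is onto. Hence there are $x$ and $y$ with the same codeword such that $x$ is $0$ on $T$, while $y$ is $0$ on $R$ and $1$ on $T\setminus R$. They are distinct, so by Lemma~\ref{lem:agree} we can take $H=A(\{x,y\})$.
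\end{IEEEproof}

\section{Optimal Broadcast Rates}

For achievability we use the scheme of~\cite{ong19}, with differences in place of consecutive sums. Let $L\geq1$, and partition $[1:m]$ into a possibly empty core $P_0$ and non-empty blocks $P_1,\dotsc,P_L$. Fix a representative $a_i\in P_i$ for each $i\in[1:L]$, and put
\begin{equation}
H_Q:=P_0\cup\bigcup_{i\in Q}P_i,\qquad Q\subsetneq[1:L].
\end{equation}

\begin{lemma}\label{lem:code}
There is a linear code of length $m-L$ that satisfies every receiver not of the form $H_Q$.
\end{lemma}

\begin{IEEEproof}
Send $x_{P_0}$, and send $x_j-x_{a_i}$ for all $i\in[1:L]$ and $j\in P_i\setminus\{a_i\}$. These are $m-L$ symbols. A receiver that lacks a message in $P_0$ reads it directly. Any other receiver $H\subsetneq[1:m]$ not of the form $H_Q$ holds part, but not all, of some block $P_i$. Taking $j\in P_i\cap H$ and $k\in P_i\setminus H$, it computes
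\[
x_k=x_j+(x_k-x_{a_i})-(x_j-x_{a_i}),
\]
where each bracket is either zero or a transmitted symbol.
\end{IEEEproof}

We first dispose of the rates $m$ and $m-1$.

\begin{theorem}[{\cite[Thms.~1--3]{ong19}}]\label{thm:small}
We have $\beta_q(\mathcal{P}_{m,\mathbb{U}})=m$ if and only if $\absent=\emptyset$. If $\absent\neq\emptyset$, then $\beta_q(\mathcal{P}_{m,\mathbb{U}})=m-1$ under either of these conditions:
\begin{enumerate}
\item some message $a$ belongs to no absent receiver;
\item at most one pair $J,K\in\absent$ satisfies $J\subsetneq K$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $\absent=\emptyset$, then Lemma~\ref{lem:pigeon} with $T=\emptyset$ shows that sending all $m$ messages is optimal. If some $H$ is absent, then Lemma~\ref{lem:code} with $L=1$ and $P_0=H$ gives a code of length $m-1$. A shorter code is excluded in case~1 by Lemma~\ref{lem:pigeon} with $T=\{a\}$, and in case~2 by Lemma~\ref{lem:chain} with $k=2$.
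\end{IEEEproof}

We now come to the main theorem.

\begin{definition}
A problem has \emph{perfectly $L$-nested absent receivers} if $\absent=\{H_Q:Q\subsetneq[1:L]\}$ for some partition $P_0,\dotsc,P_L$ as above.
\end{definition}

\begin{theorem}[{\cite[Thm.~4]{ong19}}]\label{thm:main}
If $\mathcal{P}_{m,\mathbb{U}}$ has perfectly $L$-nested absent receivers, then $\beta_q(\mathcal{P}_{m,\mathbb{U}})=m-L$.
\end{theorem}

\begin{IEEEproof}
Each $H_Q$ omits a whole block, so none contains $T=\{a_1,\dotsc,a_L\}$. By Lemma~\ref{lem:pigeon}, every code has length at least $m-L$. Lemma~\ref{lem:code} attains this length.
\end{IEEEproof}

\begin{lemma}[{\cite[Lem.~9]{ong19}}]\label{lem:critical}
If $\mathcal{P}_{m,\mathbb{U}}$ has perfectly $L$-nested absent receivers, then its receiver set is critical.
\end{lemma}

\begin{IEEEproof}
Add any $H_Q$ to $\mathbb{U}$. Still no absent receiver contains $T=\{a_1,\dotsc,a_L\}$, and now none meets $T$ in exactly $\{a_i:i\in Q\}$. So Lemma~\ref{lem:pigeon} excludes lengths below $m-L$, and Lemma~\ref{lem:equality} excludes length $m-L$.
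\end{IEEEproof}

\begin{example}
Let $m=5$ and $\absent=\{\{1\},\{1,2,3\},\{1,4,5\}\}$. No absent receiver contains $T=\{2,4\}$, so under any code, $x$ is determined by $(\enc(x),x_2,x_4)$. Thus three symbols are necessary, and $(x_1,\,x_3-x_2,\,x_5-x_4)$ is optimal. Any code of length three requires absent receivers that meet $T$ in $\emptyset$, $\{2\}$, and $\{4\}$. Hence none of the three absent receivers can be added at this rate.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} and Lemma~\ref{lem:critical} extend to \emph{very pliable} codes~\cite{ong22}. There, the decoded index may be any function of $(\enc(x),x_H)$ with values outside $H$, the alphabet has any size $q\geq2$, and a code with $N$ codewords has rate $\log_q N$. Lemma~\ref{lem:agree} still holds, because the receiver's input, and hence the decoded index, is constant on $F$. Lemmas~\ref{lem:pigeon} and~\ref{lem:equality} then hold with $N$ in place of $q^\ell$, and the code of Lemma~\ref{lem:code} works modulo $q$. So, for each fixed $q\geq 2$, perfectly $L$-nested absent receivers give an optimal very-pliable rate of $m-L$, and adding any absent receiver strictly increases it.
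\end{remark}

\end{document}
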